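# Discovery without Innovation: The Optimal Threshold for Private Set Union

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private learning pipeline often has to discover its own vocabulary. Each user holds up to $\Delta$ items from an unknown domain, and an $(\varepsilon,\delta)$-private mechanism must release the common items without releasing any that nobody holds. Dick, Joseph and Raman (2026) measure such mechanisms by their missing mass, and leave gaps between their upper and lower bounds. Two questions remain: (i) how many users must hold an item before its release can be guaranteed? and (ii) what does an unknown domain cost in downstream tasks? We answer both using the principle of Das and Srivastava (2026) that a model which *innovates* beyond its data almost never hits a fact. With $L=\ln(1/\delta)$, the optimal threshold is
$$\Theta\Big(\frac{\sqrt{\Delta L}+L\ln(2\Delta)}{\varepsilon}\Big).$$
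The lower bound holds for arbitrary mechanisms, and its second term comes from applying the innovation principle at every level of a tree. We also determine the optimal error of $k$-hitting set up to constants, and that of top-$k$ selection up to a logarithmic factor.

## 1 Introduction

Before one can privately count words, queries or $n$-grams, one needs a list of them. That list is itself sensitive, since a rare string may identify its author. Producing it is called *domain discovery*, *set union* or *partition selection*.

When each user holds one item, the problem is solved. Desfontaines, Voss, Gipson and Mandayam (2022) found the optimal mechanism, which needs about $L/\varepsilon$ holders per item. They left open the case of several items per user. There, thresholding with Laplace noise needs $O(\Delta L/\varepsilon)$ holders (Korolova et al., 2009), and thresholding with Gaussian noise needs $O(\sqrt\Delta\,L/\varepsilon)$ (Gopi et al., 2020).

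Dick, Joseph and Raman (2026) recast the problem in terms of *missing mass*, the share of the data that the released list fails to cover. They prove guarantees for set union, top-$k$ selection and $k$-hitting set. Their lower bounds do not grow with $\Delta$, and they ask for the gaps in the last two problems to be closed.

**Contributions** Our starting point is a result about hallucination. Das and Srivastava (2026) say that a model *innovates* if it produces something outside its training data. They show that if at most $K$ of the unseen statements $U$ are facts, and all are equally likely to be, then an innovation is a fact with probability at most $K/|U|$.

A private mechanism behaves almost as if it had not seen any given small group of users. Whatever only that group knows is therefore nearly an unseen fact. We group items into nested blocks, and let each small group know which two blocks belong together. This gives the chain
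$$\text{no innovation}\ \Longrightarrow\ \text{no block of size }1\text{ released}\ \overset{\text{w.h.p.}}{\Longrightarrow}\ \text{none of size }2\ \overset{\text{w.h.p.}}{\Longrightarrow}\cdots\overset{\text{w.h.p.}}{\Longrightarrow}\ \text{none of size }\Delta .$$
Each step adds $\Omega(L/\varepsilon)$ holders to every item, which yields the term $L\ln\Delta/\varepsilon$.

The table compares our results with those of Dick, Joseph and Raman. Errors are in counts, and tildes hide logarithms.

| Task | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Largest omitted count | $\Omega(L/\varepsilon)$ | $\tilde O(\sqrt\Delta/\varepsilon)$ | $\Theta\big((\sqrt{\Delta L}+L\ln 2\Delta)/\varepsilon\big)$ |
| Top-$k$ | $\tilde\Omega(k/\varepsilon)$ | $\tilde O\big(k(\sqrt\Delta+\sqrt k)/\varepsilon\big)$ | $\tilde\Theta\big(k\sqrt{\min(k,\Delta)}/\varepsilon\big)$ |
| $k$-hitting set | $\tilde\Omega(k/\varepsilon)$ | $\tilde O\big(k(\sqrt\Delta+\sqrt k)/\varepsilon\big)$, with factor $1-1/e$ | $\Theta(kL/\varepsilon)$ |

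Section 3 gives the qualitative result: innovations can be deleted at almost no cost in privacy. Section 4 determines the threshold. Section 5 derives the bounds for missing mass, top-$k$ and hitting set.

**Related Work** The framework of sparse and regular facts is due to Kalai and Vempala (2024). For set union, Dick et al. (2025) show that no mechanism is best on every dataset once $\Delta>1$. We study the worst case.

Our mechanism builds on Dagan and Kur (2022), who answer $\Delta$ queries with independent *bounded* noise of size $O(\sqrt{\Delta L}/\varepsilon)$ when $L\le\Delta/\mathrm{polylog}\,\Delta$. They also identify a barrier for independent noise at smaller $\delta$. We give a noise distribution for all $\Delta$, and show that on an unknown domain no mechanism improves on it by more than a constant.

The lower bound $\sqrt{\Delta L}/\varepsilon$ adapts fingerprinting (Tardos, 2008; Bun, Ullman and Vadhan, 2014), with the group privacy device of Steinke and Ullman (2016). Each step of our tree argument is related to packing (Hardt and Talwar, 2010). Private selection from an unknown domain was studied by Beimel, Nissim and Stemmer (2013) and Durfee and Rogers (2019). Lower bounds for top-$k$ on a known domain are due to Bafna and Ullman (2017) and Steinke and Ullman (2017).

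## 2 The Domain Discovery Framework

Let $\Omega$ be a countably infinite set of *items*. A *dataset* $W$ is a finite multiset of subsets of $\Omega$, one per user, each of size at most $\Delta$. The *count* $N(y)$ is the number of users who hold $y$. The *observed* items are $O(W)=\{y:N(y)>0\}$.

**Definition 2.1 (Private mechanism).** A mechanism $\mathcal A$ maps a dataset to a random finite set $S\subseteq\Omega$. It is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal A(W)\in E]\le e^\varepsilon\Pr[\mathcal A(W')\in E]+\delta$$
for every event $E$ and all $W,W'$ that differ by adding or removing one user.

**Definition 2.2 (Innovation and soundness).** A mechanism *innovates* when it outputs an item outside $O(W)$. It is *sound* if it never innovates.

Soundness is the standard requirement in domain discovery. With $N=\sum_yN(y)$, the *missing mass* of $S$ is $\sum_{y\notin S}N(y)/N$. Its $\ell_\infty$ version is the largest omitted count divided by $N$.

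### 2.1 Parameter Assumptions

We make the following assumption throughout.

**Assumption 2.3 (Small $\delta$).** We have $0<\varepsilon\le1$ and $0<\delta\le\min\{\delta_0,(\varepsilon/\Delta)^2\}$, where $\delta_0$ is a sufficiently small absolute constant.

**Notation** "Private" means $(\varepsilon,\delta)$-private, and all implied constants are absolute. We write
$$L=\ln\frac1\delta,\qquad \tau=\frac{\sqrt{\Delta L}+L\ln(2\Delta)}{\varepsilon},\qquad r=\Big\lfloor\frac{L}{10\varepsilon}\Big\rfloor .$$
Assumption 2.3 gives $\Delta/\varepsilon\le\delta^{-1/2}$ and $r\ge L/(20\varepsilon)$.

**Group Privacy** Suppose $W^-$ is obtained from $W$ by deleting $r$ users. Applying Definition 2.1 $r$ times gives a factor $e^{r\varepsilon}$ and an additive term of at most $re^{r\varepsilon}\delta$. Hence
$$\Pr[\mathcal A(W)\in E]\le\delta^{-0.1}\Pr[\mathcal A(W^-)\in E]+\delta^{0.9}L/\varepsilon. \tag{1}$$
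Our lower bounds use privacy only through (1), which also holds for $(\varepsilon,2\delta)$-private mechanisms.

## 3 Innovation and Privacy

We use the innovation principle in two forms. Both follow from the argument of Das and Srivastava (2026, Theorem 3.3).

**Observation 3.1 (Innovations miss sparse, regular facts).** *Let $F$ be a uniformly random $K$-subset of a finite set $U$, and let $G\subseteq U$ be independent of $F$.*

1. *If $|G|\le k$ always, then $\Pr[G\cap F\ne\emptyset]\le kK/|U|$.*
2. *$\Pr[\,|G|\ge2\text{ and }G\subseteq F\,]\le(K/|U|)^2$.*

*Proof.* Condition on $G$. A fixed element lies in $F$ with probability $K/|U|$. Two fixed elements both do with probability $\frac{K(K-1)}{|U|(|U|-1)}\le(K/|U|)^2$. ∎

One would like to make a mechanism sound by deleting its innovations. This requires looking at the data, so it is not post-processing. However, the deletion affects privacy only when an innovation happens to be an item of the absent user, and part 1 makes that unlikely.

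**Theorem 3.2 (Innovation can be deleted).** *Let $\eta>0$, and let $V$ be a finite set with $|V|\ge n\Delta+3k\Delta/\eta$. Let $\mathcal A$ be $(\varepsilon,\delta')$-private on datasets over $V$ with at most $n$ users, and suppose it outputs at most $k$ items. Given $W$ over $\Omega$, draw a uniformly random injection $\phi:O(W)\to V$ and put*
$$\mathcal A^\circ(W)=\phi^{-1}\big(\mathcal A(\phi(W))\big).$$
*Then $\mathcal A^\circ$ is sound and $(\varepsilon,\delta'+\eta)$-private on datasets with at most $n$ users.*

*Proof.* Soundness is immediate. Let $W'$ be $W$ with one more user, and let $J=O(W')\setminus O(W)$, so that $|J|\le\Delta$. Draw $\phi$ on all of $O(W')$, and set
$$Y=\phi^{-1}\big(\mathcal A(\phi(W))\big),\qquad Y'=\phi^{-1}\big(\mathcal A(\phi(W'))\big).$$
The laws of $Y$ and $Y'$ satisfy both $(\varepsilon,\delta')$ inequalities for each $\phi$, and hence on average. Moreover, $\mathcal A^\circ(W')$ has the law of $Y'$, and $\mathcal A^\circ(W)$ has the law of $Y\setminus J$.

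Condition on the restriction of $\phi$ to $O(W)$. Then $\phi(J)$ is a uniformly random $|J|$-subset of $U=V\setminus\phi(O(W))$, independent of $\mathcal A(\phi(W))$. By Observation 3.1, $\Pr[Y\cap J\neq\emptyset]\le k\Delta/|U|\le\eta/3$. Replacing $Y$ by $Y\setminus J$ thus adds at most $e^\varepsilon\eta/3\le\eta$ to either inequality. ∎

**Implications** All our error measures are unchanged by renaming items or deleting unseen ones. Theorem 3.2 therefore turns known-domain algorithms into unknown-domain algorithms, as we will use in Section 5.

It also shows that innovation does not help. Take a private mechanism with any finite bound on its output size, restrict it to a large finite $V$, and apply the theorem with $\eta=\delta$. The result is sound, satisfies (1), and inherits the worst-case guarantees. So the worst-case lower bounds below extend to such mechanisms.

## 4 The Optimal Threshold via Innovation

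**Theorem 4.1 (Optimal threshold).**

1. *There is a sound private mechanism that, on every dataset and with probability one, outputs every item of count greater than $240\tau$.*
2. *For every sound private mechanism there is a dataset, with fewer than $1/\delta$ users, on which it omits an item of count $\Omega(\tau)$ with probability at least $0.6$.*

We prove one lower bound for each term of $\tau$, and then give the mechanism.

### 4.1 A Tree Lower Bound

Fix integers $B\ge2$ and $D\ge1$ with $B^D\le\Delta$ and $B\le2\log_2\Delta$. Put $m=\lceil\delta^{-1/3}\rceil$.

**The Forest Dataset** Take $m$ complete $B$-ary trees of each height $0,1,\dots,D$. Label all their leaves by a uniformly random bijection with a fixed set of items. At each internal node, place $r$ users who hold exactly the labels below that node. An item in a tree of height $i$ then has count $ir$. In particular, nobody holds the items in trees of height $0$. The number of users is at most $2\Delta mr\le L\delta^{-5/6}<1/\delta$.

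Given an output $S$, call a leaf *lit* if its label is in $S$. Call an internal node lit if at least two of its children are lit, and a tree lit if its root is. For $B=2$, a tree is lit exactly when all its items are released.

Consider a lit tree of least height. Without the users at its root, its subtrees would look like any of the many trees one level lower. Lighting two of these subtrees and none of the lower trees amounts to guessing two facts.

**Theorem 4.2 (Tree bound).** *Run any private mechanism on the forest dataset. With probability at least $0.9$, either some tree of height $0$ is lit or no tree is lit.*

*Proof.* Fix a tree $T$ of height $i+1$. Let $E_T$ be the event that $T$ is lit and none of the $m$ trees of height $i$ is lit. Let $W^-$ be the dataset without the $r$ users at the root of $T$. We first bound the probability of $E_T$ when the output is $\mathcal A(W^-)$.

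Let $U$ consist of the $m$ labelled trees of height $i$, together with the $B$ labelled subtrees directly under the root of $T$. Let $F\subseteq U$ be those $B$ subtrees. Permuting the members of $U$ among their $m+B$ positions preserves the law of the labelling and does not change $W^-$.

Condition on the unordered collection $U$ and on all the other labels. Then $W^-$ is fixed and $F$ is a uniformly random $B$-subset of $U$. The set $G$ of lit members of $U$ is a function of $\mathcal A(W^-)$, so it is independent of $F$. The event $E_T$ says that $|G|\ge2$ and $G\subseteq F$. By Observation 3.1, it has probability at most $(B/m)^2$.

For each fixed labelling, $E_T$ is a set of outputs. Apply (1) and average over labellings. When the output is $\mathcal A(W)$, we obtain
$$\Pr[E_T]\le\delta^{-0.1}(B/m)^2+L\delta^{0.4}.$$
There are $Dm$ choices of $T$. Also $B,D\le2L$, because $\Delta\le\delta^{-1/2}$. Therefore
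$$\Pr\Big[\bigcup_TE_T\Big]\le8L^3\delta^{7/30}+4L^2\delta^{1/15}\le0.1$$
for $\delta\le\delta_0$. If some tree is lit but none of height $0$ is, then $E_T$ holds for a lit tree $T$ of least height. ∎

The square in Observation 3.1 is essential. A single guess succeeds with probability about $B/m$, which would not survive the union bound over $m$ trees. This is why the blocks must at least double at each level.

For missing mass we need datasets on which a constant share of the data is lost.

**Definition 4.3 (Hard dataset).** A random dataset is *$(d,t)$-hard* if it uses items from a fixed set of size $d$, all its counts are at most $t$, and every sound private mechanism omits items of total count at least $dt/10$ with probability at least $0.6$.

**Corollary 4.4 (Consequences for sound mechanisms).**

1. *A single item held by $r$ users is $(1,r)$-hard.*
2. *Let $\Delta\ge2$, $B=2$ and $D=\lfloor\log_2\Delta\rfloor$. On the forest dataset, every sound private mechanism omits an item of count $Dr$ with probability at least $0.9$.*
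3. *Let $\Delta\ge2$, $B=2\lfloor\log_2\Delta\rfloor$ and $D=\lfloor\log_B\Delta\rfloor$. The forest dataset is $(d,Dr)$-hard, where $d$ is its number of leaves.*

*Proof.* For part 1, compare with the empty dataset. By (1), the item is released with probability at most $L\delta^{0.4}\le0.1$.

A sound mechanism never lights a tree of height $0$. So with probability at least $0.9$ it lights no tree, which gives part 2.

An unlit node has at most one lit child. By induction, at most a fraction $i/B$ of the leaves below an unlit node of height $i$ are released. In part 3 we have $D/B\le1/2$, and the trees of height $D$ contain at least half of all leaves. Hence, when no tree is lit, at least $d/4$ items of count $Dr$ are omitted. ∎

### 4.2 A Fingerprinting Lower Bound

For large $\Delta$ a second obstruction takes over. A sound and useful mechanism must prefer items with more holders, and over many items this preference exposes the users.

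**Proposition 4.5 (Fingerprinting bound).** *If $10^4L\le d\le\Delta$, there is a $(d,t)$-hard dataset with $t$ users, where*
$$t=r\big\lfloor\sqrt{d/L}/100\big\rfloor=\Omega(\sqrt{dL}/\varepsilon).$$

The proof is in Appendix A.1.

*Proof of Theorem 4.1, part 2.* On a $(d,t)$-hard dataset, an item of count at least $t/10$ is omitted with probability at least $0.6$. Parts 1 and 2 of Corollary 4.4 give an omitted count of $\Omega(L\ln(2\Delta)/\varepsilon)$. If $\Delta<10^4L$, this is already $\Omega(\tau)$. Otherwise, Proposition 4.5 with $d=\Delta$ gives $\Omega(\sqrt{\Delta L}/\varepsilon)$, and we take the larger bound. Each of these random datasets has fewer than $1/\delta$ users, and averaging yields a fixed one. ∎

### 4.3 A Matching Mechanism

We add bounded noise to each count and put the threshold at the noise bound. An unseen item can then never cross it. The noise density is shaped by the two lower bounds: its center has width about $\sqrt{\Delta L}/\varepsilon$, and in its tail the negative log-density doubles every $O(L/\varepsilon)$ steps.

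Put $\rho=L/\Delta$ and define
$$w(t)=\frac{60L}{\varepsilon}\Big(\frac1{\sqrt\rho\,(1+t)^2}+\frac1{t+\rho}\Big)\qquad(0\le t\le3L),$$
with $w(t)=w(3L)$ for $t>3L$. Define the even function $\Phi\geq0$ by $\int_0^{\Phi(z)}w(t)\,dt=|z|$. Let $Z$ have density proportional to $e^{-\Phi(z)}$. Let $\bar Z$ be $Z$ clipped to $[-R,R]$, where
$$R=\int_0^{3L}w(t)\,dt\le\frac{60}{\varepsilon}\Big(\sqrt{\Delta L}+L\ln(1+3\Delta)\Big)\le120\tau .$$

**The Mechanism** For each observed item $y$, draw an independent copy $\bar Z_y$. If $N(y)+\bar Z_y>R$, release $y$ together with this noisy count.

**Theorem 4.6 (Bounded-noise mechanism).** *This mechanism is sound and private, and it releases every item of count greater than $2R$. If unreleased items are assigned the estimate $0$, every count is estimated to within $2R$.*

*Proof.* Only privacy needs an argument. Let $W'$ be $W$ with one more user. An item of count $0$ cannot cross the threshold. So on both datasets the output is the same function of the vector $(N(y)+\bar Z_y)_{y\in O(W')}$. The two vectors have independent coordinates, and their laws differ by a unit shift in at most $\Delta$ of them. We first analyze this shift for the unclipped noise.

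The variable $t=\Phi(Z)$ has density proportional to $e^{-t}w(t)$. Since $w$ is non-increasing, $t$ is stochastically dominated by a standard exponential variable $\xi$.

For $z\ne0$ we have $|\Phi'(z)|=1/w(\Phi(z))\le\varepsilon(3L+\rho)/(60L)\le1$. Hence $\Phi\le t+1$ on $[Z-1,Z+1]$, and the privacy loss $\ell=\Phi(Z-1)-\Phi(Z)$ satisfies $|\ell|\le1/w(t+1)$. With $\lambda=3L/\varepsilon\geq 1$, this gives
$$\lambda|\ell|\le\tfrac1{20}\min\big\{\sqrt\rho\,(2+t)^2,\ t+1+\rho\big\}. \tag{2}$$

We use the inequality $e^x\le1+x+\frac12x^2e^{|x|}$ twice. Together with $\mathbb Ee^{-\ell}=1$, it gives $\mathbb E\ell\le\frac12\mathbb E[\ell^2e^{|\ell|}]$. Applied to $\lambda\ell$, it then gives
$$\mathbb Ee^{\lambda\ell}\le1+\mathbb E\big[(\lambda\ell)^2e^{\lambda|\ell|}\big]\le1+\frac{\rho\,e^{\rho/20}}{400}\,\mathbb E\big[(2+\xi)^4e^{(\xi+1)/20}\big].$$
Here the first bound in (2) controls the square, and the second controls the exponential. Since $\mathbb E(2+\xi)^4=168$, the last expectation is at most $168\,e^{1/20}(20/19)^5<240$. Thus
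$$\mathbb Ee^{\lambda\ell}\le1+0.6\rho e^{\rho/20}\le e^\rho .$$

By Markov's inequality, the total loss over at most $\Delta$ coordinates exceeds $\varepsilon$ with probability at most $e^{\Delta\rho-\lambda\varepsilon}=\delta^2$. The opposite shift is symmetric. So the unclipped vectors satisfy both $(\varepsilon,\delta^2)$ inequalities.

Finally, $\Pr[|Z|>R]\le\Pr[\xi>3L]=\delta^3$. Clipping the shifted coordinates raises the additive term to at most $\delta^2+(1+e^\varepsilon)\Delta\delta^3\le\delta$. The other coordinates have the same law under both datasets. ∎

This proves part 1 of Theorem 4.1.

**Comparison with Earlier Bounds** For $\Delta\ge L\ln^2L$, the optimal threshold is $\Theta(\sqrt{\Delta L}/\varepsilon)$, a factor $\sqrt L$ below the Gaussian guarantee. For $\Delta\le L$ it is $\Theta(L\ln(2\Delta)/\varepsilon)$, so additional items per user cost only logarithmically. At $\Delta\approx L$, the Gaussian guarantee is of order $L^{3/2}/\varepsilon$, while group privacy and fingerprinting both give lower bounds of order $L/\varepsilon$. The true order is $L\ln L/\varepsilon$.

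## 5 From the Threshold to Missing Mass

We now turn to the three objectives of Dick, Joseph and Raman. The proofs are in Appendix A.2.

For $C\ge1$ and $s>1$, a dataset is *$(C,s)$-Zipfian* if its $j$-th largest count is at most $CN/j^s$ for every $j$. Put
$$\tau'=\frac1\varepsilon\Big(\sqrt{\Delta L}+\frac{L\ln(2\Delta)}{\ln\ln(16\Delta)}\Big).$$

**Corollary 5.1 (Missing mass on Zipfian data).** *Let $\mathrm{MM}^*$ be the least worst-case expected missing mass of a sound private mechanism on $(C,s)$-Zipfian datasets of total count $N$. For all sufficiently large $N$,*
$$\Omega\Big(C^{1/s}(\tau'/N)^{1-1/s}\Big)\le\mathrm{MM}^*\le O\Big(\frac{s}{s-1}\,C^{1/s}(\tau/N)^{1-1/s}\Big).$$

The ratio $\tau/\tau'$ is bounded when $\Delta\ge L\ln^2L$, and it is always $O(\ln\ln\ln(1/\delta))$.

In the other two problems, the mechanism outputs at most $k$ items. In *top-$k$*, the value of $S$ is $\sum_{y\in S}N(y)$. In *$k$-hitting set*, it is the number of users who hold an item of $S$. The *error* is the best possible value minus the value obtained.

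**Theorem 5.2 (Top-$k$ and hitting set).** *Consider sound private mechanisms on datasets with at most $n$ users, where $n$ is a public bound with $kL/\varepsilon\le n\le1/\delta$. Let $d=\min(k,\Delta)$. The least worst-case expected error is:*

1. *$\Theta(kL/\varepsilon)$ for $k$-hitting set;*
2. *between $\Omega(k\sqrt{dL}/\varepsilon)$ and $O(k\sqrt d\,L^{3/2}/\varepsilon)$ for top-$k$, and $\Theta(k\sqrt{\Delta L}/\varepsilon)$ when $k\ge\Delta\ge L\ln^2L$.*

**Comparison with the Dick–Joseph–Raman Bounds** For hitting set, their lower bound has the right order, and neither $\sqrt k$ nor $\sqrt\Delta$ is needed. For top-$k$, both of their bounds can be improved: the correct factor is the smaller of $\sqrt k$ and $\sqrt\Delta$. For Zipfian missing mass, the dependence on $\sqrt\Delta$ in their upper bound is necessary.

## 6 Discussion

**Known Domains** Theorem 4.2 does not assume soundness, so it also limits private histograms on a known domain of at most $1/\delta$ items. Take $B=2$ and $D=\lfloor\log_2\Delta\rfloor$, and release the items whose estimated count exceeds $Dr/2$. If every error is below $Dr/2$, then the tallest trees are lit and no tree of height $0$ is. Hence the $\ell_\infty$ error is $\Omega(L\ln\Delta/\varepsilon)$ with probability at least $0.9$.

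**Remaining Gaps** We do not know whether $\tau$ or $\tau'$ is the right quantity in Corollary 5.1, and the general top-$k$ bounds differ by a factor $L$. Our hitting set mechanism takes exponential time. Theorem 3.2 applies equally to known-domain greedy algorithms, such as that of Gupta et al. (2010), which lose the usual factor $1-1/e$.

## 7 Conclusion

The principle that innovations rarely hit facts plays two roles in private domain discovery. Used once, it lets a mechanism discard its unseen outputs, which reduces unknown domains to known ones. Used at every level of a tree, it gives a lower bound that, together with fingerprinting, determines the optimal threshold up to a constant factor.

## A Proofs Omitted from the Main Paper

### A.1 Proof of Proposition 4.5

Put $g=\lfloor\sqrt{d/L}/100\rfloor\ge1$ and $u_0=1/(10\sqrt g)$. For each item $j\le d$, draw $u_j$ independently and uniformly from $[u_0,1]$. Given these, draw independent bits $x_{ij}$ with means $u_j^2$, for $i\le g$. Group $i$ consists of $r$ users who each hold $\{j:x_{ij}=1\}$. There are $t=rg$ users, so every count is at most $t$.

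Let $S$ be the output of a sound private mechanism, and write $s_j=\mathbf 1[j\in S]$. Define the score of group $i$ by
$$Q_i=\sum_j s_j\,\frac{x_{ij}-u_j^2}{u_j}.$$

**Privacy makes the scores small.** First suppose that $S$ is computed without group $i$. Given $S$ and the $u_j$, the summands of $Q_i$ are independent, with mean zero and variance at most $1$. Their absolute values are at most $1/u_0\le0.1\sqrt{d/L}$. Bernstein's inequality gives
$$\Pr\big[Q_i>1.5\sqrt{dL}\big]\le\Pr\Big[Q_i>\sqrt{2dL}+\frac{2L}{3u_0}\Big]\le\delta .$$
By (1), the probability on the left is at most $2\delta^{0.9}L/\varepsilon$ when group $i$ is present. We always have $Q_i\le d^{3/2}$, and $d^{3/2}/\varepsilon\le\delta^{-3/4}$. Hence $\mathbb EQ_i\le1.5\sqrt{dL}+2L\delta^{0.15}\le2\sqrt{dL}$. Summing over groups,
$$\sum_i\mathbb EQ_i\le0.02\,d. \tag{3}$$

**Small scores force a small output.** Let $P_j(u)=\mathbb E[s_j\mid u_j=u]$. The mechanism sees $u_j$ only through the bits $x_{ij}$, so $P_j$ is a polynomial. Differentiating the Bernoulli likelihood gives
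$$\sum_i\mathbb E\Big[s_j\frac{x_{ij}-u^2}{u}\,\Big|\,u_j=u\Big]=\frac{1-u^2}{2}P_j'(u).$$
Average over $u$ and integrate by parts. The right side becomes
$$\mathbb E[s_ju_j]-\frac{1+u_0}2P_j(u_0).$$
By soundness, $P_j(u_0)$ is at most the probability that somebody holds $j$ when $u_j=u_0$. This is at most $gu_0^2=0.01$. Summing over $j$ and using (3), we get $\sum_j\mathbb E[s_ju_j]\le0.03\,d$. Since $u_j\le1$,
$$\mathbb E\sum_{i,j}s_jx_{ij}\le\mathbb E\sum_{i,j}\frac{s_jx_{ij}}{u_j}=\sum_i\mathbb EQ_i+g\sum_j\mathbb E[s_ju_j]\le0.05\,gd .$$
By Markov's inequality, the released items have total count above $0.15\,dt$ with probability at most $1/3$.

**The total count is large.** The ratio $N/(dt)$ is an average of $d$ independent variables in $[0,1]$, each of mean at least $1/3$. By Chebyshev's inequality, it is below $1/4$ with probability at most $36/d\le0.01$. So with probability at least $0.6$, the omitted items have total count at least $dt/10$. ∎

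### A.2 Proofs of Corollary 5.1 and Theorem 5.2

We begin by combining copies of a hard dataset.

**Lemma A.1 (Copies).** *Take $J$ independent copies of a $(d,t)$-hard dataset on disjoint sets of items. Add any fixed users who hold only other items. Every sound private mechanism omits items of expected total count at least $0.06\,Jdt$.*

*Proof.* Condition on all copies but one, and restrict the output to the items of that copy. This gives a sound private mechanism for that copy. Apply Definition 4.3 and sum over the copies. ∎

*Proof of Corollary 5.1.* The mechanism of Theorem 4.6 omits total count at most
$$\sum_{j\ge1}\min\{2R,CN/j^s\}\le\int_0^\infty\min\{2R,CN/x^s\}\,dx=\frac s{s-1}(CN)^{1/s}(2R)^{1-1/s}.$$
Dividing by $N$ gives the upper bound.

For the lower bound, Corollary 4.4 and Proposition 4.5 supply a $(d,t)$-hard dataset with $t=\Omega(\tau')$. Take
$$J=\Big\lfloor\frac{(CN/t)^{1/s}-1}{2d}\Big\rfloor$$
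copies.

We must make the total count exactly $N$. The datasets of Corollary 4.4 have a fixed total count. For the dataset of Proposition 4.5, give each item $j$ a new partner $j'$, held by exactly those users of the copy who do not hold $j$. Each user then holds $d\le\Delta$ items, so the total count is fixed. This change acts on each user separately. Composing a sound private mechanism with it, and discarding the partners from the output, gives another sound private mechanism. Hence the bound of Lemma A.1 still applies.

The copies use at most $2Jd$ items, each of count at most $t$. Since $s>1$, their total count is at most $N/2$ for large $N$. Add one further item, held by enough single-item users to bring the total to $N$. That item has the largest count, which is at most $CN$. Every other item has rank $j\le2Jd+1\le(CN/t)^{1/s}$, so its count is at most $t\le CN/j^s$. The dataset is therefore Zipfian. By Lemma A.1, its expected missing mass is $\Omega(Jdt/N)=\Omega(C^{1/s}(t/N)^{1-1/s})$. ∎

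*Proof of Theorem 5.2.* We use two standard results.

- **Exponential mechanism** (McSherry and Talwar, 2007). For a score of sensitivity $1$ on $M$ options, there is an $(\varepsilon_0,0)$-private choice whose expected score is within $2(\ln M+1)/\varepsilon_0$ of the maximum.
- **Advanced composition** (Dwork, Rothblum and Vadhan, 2010). An adaptive composition of $k$ mechanisms, each $(\varepsilon_0,0)$-private, is $\big(\varepsilon_0\sqrt{2k\ln(1/\delta')}+k\varepsilon_0(e^{\varepsilon_0}-1),\ \delta'\big)$-private.

**Upper bounds.** Apply Theorem 3.2 with $\eta=\delta/2$. Since $k,n,\Delta\le1/\delta$, we may take $\ln|V|=O(L)$. It then suffices to give $(\varepsilon,\delta/2)$-private mechanisms on the known domain $V$.

For hitting set, run the exponential mechanism over all $k$-subsets of $V$. Its expected error is $O(k\ln|V|/\varepsilon)=O(kL/\varepsilon)$.

For top-$k$, run $k$ rounds of the exponential mechanism on the items not yet chosen, with $\varepsilon_0=\varepsilon/(4\sqrt{kL})$. Advanced composition gives the required privacy. In round $j$, some remaining item has at least the $j$-th largest count. The expected error is thus $O(k\ln|V|/\varepsilon_0)=O(k^{3/2}L^{3/2}/\varepsilon)$.

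Alternatively, run the mechanism of Theorem 4.6 and keep the $k$ released items with the largest estimates, or all of them if there are fewer. The error is at most $4kR=O(k\tau)$. We always have $\tau=O(\sqrt\Delta\,L/\varepsilon)$, and $\tau=O(\sqrt{\Delta L}/\varepsilon)$ when $\Delta\ge L\ln^2L$. The better of the two mechanisms gives the stated bounds.

**Lower bounds.** Take $k$ copies of the dataset in part 1 of Corollary 4.4. This uses $kr\le n$ users. In both problems the error equals the omitted count, whose expectation is $\Omega(kL/\varepsilon)$ by Lemma A.1. This proves the bound for hitting set, and the bound for top-$k$ when $d<10^4L$.

If $d\ge10^4L$, take $\lfloor k/d\rfloor$ copies of the dataset in Proposition 4.5. There are at most $kr\le n$ users and at most $k$ items, so the top-$k$ error again equals the omitted count. By Lemma A.1, its expectation is $\Omega(k\sqrt{dL}/\varepsilon)$. ∎
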